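# Difference-in-Differences under Arbitrary Treatment Dependence on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Sugasawa (2026) estimate direct effects and outward spillovers on the treated by conditioning on the treatments of $L$ neighbors. Their theory requires Markov and mixing treatments. We ask what can be learned from one network of $n$ units under overlap alone, meaning that each unit's odds of treatment, given all other treatments, lie in $[1/\lambda,\lambda]$. For the effects of the treatments actually delivered, we construct a weighting estimator from propensity scores along a random ordering of the units. Its mean squared error is of order $\lambda L(1+R)/n$, where $R$ bounds the Kullback–Leibler divergence of the assignment law from a working model. This rate is minimax. The factor $L$ is nearly unavoidable even on some networks with bounded cliques, where independent assignment gives the rate $1/n$. For the corresponding population effects, consistent estimation has a sharp threshold at $L=\kappa^{-1}\log n$, with $\kappa=\frac{\lambda-1}{\lambda+1}\log\lambda$.

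## 1 Introduction

Policies are seldom adopted independently. Common shocks, imitation and efforts to balance a program across regions can tie together the treatments of distant units. When treatments also spill over to neighbors, a difference-in-differences (DID) analysis must handle both problems with a single realization of the assignment.

Sato and Sugasawa (2026) identify an average direct treatment effect on the treated (ADTT) and an outward indirect effect (AITT) without an exposure mapping. They do so by conditioning on the treatments of $L$ neighbors. Their asymptotic theory fixes $L$ and assumes that treatments form a Markov, mixing field. They also warn of a curse of dimensionality in $L$. Both estimands, however, concern the withdrawal of one treatment at a time. It is therefore natural to ask whether overlap for one treatment at a time is enough, and how large $L$ may then be.

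Earlier guarantees place further restrictions on the assignment. Sävje, Aronow and Hudgens (2021) allow unknown interference, but for general designs they limit how the dependence between treatments aligns with it. The variance bounds of Karwa, Airoldi and Rubin (2026) contain a residual design-dependence term. Cattaneo, He and Yu (2025) allow strong dependence within the Curie–Weiss model, with smooth anonymous spillovers. For Markov fields, conditional centering can replace mixing (Comets and Janžura, 1998). Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory for fixed linear functionals of the potential outcomes. To our knowledge, no existing result covers these two effects under every assignment law with overlap.

This paper gives such a result. The answer depends on whether the effects are evaluated at the assignment that occurred or averaged over assignments.

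- **Realized effects** can be estimated whenever $L=o(n)$, for a known law and fixed overlap. We find the minimax rate jointly in $n$, $L$, the overlap constant and the error in the assignment model (Theorems 1 and 2).
- **Dependence can cost almost a full factor of $L$.** On some networks the direct effect has risk $O(1/n)$ under coin flips, but at least of order $L^{1-\varepsilon}/n$ under a covariate-balancing design with overlap (Theorem 3).
- **The population ADTT and AITT** require, in the worst case, a sample size exponential in $L$. We find the exact exponent (Theorem 4).

Karwa, Airoldi and Rubin (2026) separate fixed-exposure effects, which can be exponentially hard, from design-aligned expected effects, which can be easy. Theorem 4 shows that without weak dependence even effects averaged over the actual design are exponentially hard.

Several of our tools are borrowed. Sequential weights and averaging over orderings go back to Raj (1956) and Murthy (1957). The event that a unit comes last in its neighborhood is the device behind the Caro–Wei bound (see Alon and Spencer, 2016). Orderings have also been used to design network experiments (Karwa and Airoldi, 2026), whereas ours enters only the analysis. We combine exponential bounds as in Janson (2004).

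Section 2 sets out the estimands and assumptions, and Section 3 constructs the estimator. Section 4 states the theorems, Section 5 gives two examples, and Section 6 concludes. Proofs appear in the Supplementary Material.

## 2 Identification

### 2.1 Setup and potential outcomes

Each unit $i\in\{1,\dots,n\}$ has a known neighborhood $N_i$ of at most $L$ other units, where $L\ge1$. Write $N_i^+=N_i\cup\{i\}$. Neighborhoods need not be symmetric. The treatment vector $D$ has law $P$, with full support on $\{0,1\}^n$, and $\pi_i=P(D_i=1)$. Covariates are held fixed and suppressed.

The first-period outcome $Y_{1j}$ is unaffected by treatment. The second-period potential outcome $y_{2j}(d)$ may be random and depends on $d$ only through $d_{N_j^+}$. Define the trends
$$\Delta y_j(d)=y_{2j}(d)-Y_{1j},\qquad \Delta Y_j=\Delta y_j(D).$$
Let $d^{i,0}$ and $d^{i,1}$ denote $d$ with coordinate $i$ set to $0$ and $1$.

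### 2.2 Causal estimands

Given the assignment, the effect of unit $i$'s treatment on unit $j$ is
$$\delta_{ij}(D)=E[y_{2j}(D)-y_{2j}(D^{i,0})\mid D].$$
It vanishes if $D_i=0$ or $i\notin N_j^+$. We aggregate these effects with known coefficients $c_{ij}\ge0$ that vanish unless $i\in N_j^+$ and have all row and column sums at most one.

**Definition 1.** The *realized effect* and the *population effect* are
$$\theta=\frac1n\sum_{i,j}c_{ij}\,\delta_{ij}(D),\qquad \tau=\frac1n\sum_{i,j}c_{ij}\,E[\delta_{ij}(D)\mid D_i=1].$$
The subscript "dir" refers to $c_{ij}=\mathbf 1\{i=j\}$. The subscript "ind" refers to $c_{ij}=\mathbf 1\{j\in N_i,\ i\in N_j\}/L$.

When every neighborhood has size $L$, $\tau_{\rm dir}$ and $\tau_{\rm ind}$ are the ADTT and AITT of Sato and Sugasawa. Dividing $\theta$ by the observed treated share gives the average over the units actually treated. Realized effects are related to the attributable effects of Rosenbaum (2001) and the assignment-conditional effects of Sävje et al. (2021). An outward indirect effect was also studied by Hu, Li and Wager (2022).

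### 2.3 Identification results

**Assumption 1 (Local trends).** For every $j$ and $d$, $E[\Delta y_j(d)\mid D]$ is a function of $D_{N_j^+}$ with values in $[-1,1]$. The matrix ${\rm Cov}(\Delta Y\mid D)$ has operator norm at most $\sigma^2$.

**Assumption 2 (Conditional parallel trends).** For every $j$, $i\in N_j^+$ and $d$,
$$E\big[\Delta y_j(d^{i,0})\mid D_{N_j^+}=d^{i,1}_{N_j^+}\big]=E\big[\Delta y_j(d^{i,0})\mid D_{N_j^+}=d^{i,0}_{N_j^+}\big].$$

Assumption 2 is the parallel trends condition of Sato and Sugasawa. Assumption 1 restricts outcomes given treatments and leaves the treatments unrestricted. Both hold, with $\sigma=0$, for arbitrary nonrandom trends in $[-1,1]$.

**Lemma 1.** *Under Assumptions 1 and 2, $f_j(d)=E[\Delta Y_j\mid D=d]$ depends only on $d_{N_j^+}$, lies in $[-1,1]$, and satisfies $\delta_{ij}(D)=f_j(D)-f_j(D^{i,0})$.*

**Definition 2.** For $\lambda\ge1$, $\mathcal O_\lambda$ is the class of laws $Q$ on binary vectors such that $Q(d)\le\lambda Q(d')$ whenever $d$ and $d'$ differ in one coordinate.

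Summing these inequalities shows that $\mathcal O_\lambda$ is closed under mixtures, marginalization and conditioning on coordinates. In particular, the odds of $D_i=1$ given *any* set of other treatments lie in $[1/\lambda,\lambda]$.

**Assumption 3 (Overlap).** The analyst has a working law $Q\in\mathcal O_\lambda$ with ${\rm KL}(P\|Q)\le R$.

The case $R=0$ is a known assignment law. If $D_i$ depends on the other treatments only through $D_{N_i}$, membership in $\mathcal O_\lambda$ is exactly overlap of the neighborhood propensity score. In general it implies neither a Markov property nor any decay of dependence.

## 3 Estimation and Inference

### 3.1 Sequential inverse probability weighted estimator

Let $\rho$ be a random ordering of the units, independent of the data, and let $E_\rho$ average over it. Let $J^\rho_{ij}$ indicate that $i$ comes last among $N_j^+$, and put $p_{ij}=E_\rho J^\rho_{ij}$. Fix $m\ge1$ such that
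$$p_{ij}\ge1/m\quad\text{whenever }c_{ij}>0.$$
A uniform ordering gives $m=L+1$ on every network. If the network has a proper coloring with $k$ colors, placing a uniformly chosen color class last gives $m=k$ for the direct effect.

Define the sequential propensity score and its weight by
$$q_i^\rho=Q(D_i=1\mid D_k,\ k\text{ before }i),\qquad W_i^\rho=\frac{D_i-q_i^\rho}{1-q_i^\rho}.$$
The estimator is
$$\widehat\theta=\frac1n\sum_{i,j}c_{ij}W_{ij}\,\Delta Y_j,\qquad W_{ij}=E_\rho[W_i^\rho\mid J^\rho_{ij}=1].\tag{1}$$
Here and below, sums involving $c_{ij}$ run over pairs with $c_{ij}>0$. Since $|\theta|\le2$, we also use the projection $\widetilde\theta$ of $\widehat\theta$ onto $[-2,2]$.

With a uniform ordering and $|N_j|=L$, the score in $W_{ij}$ conditions on the rest of $N_j^+$ and omits each outside unit with probability $1/(L+2)$. Section 5 shows that omitting all outside units can fail, and so can omitting none. If $Q$ is Markov with respect to the neighborhoods, $W_{ii}$ reduces to the ADTT weight of Sato and Sugasawa, apart from their factor $1/\pi_i$.

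### 3.2 Unknown assignment law

Suppose $P$ belongs to a family $P_\beta(d)\propto\exp\{\beta^\top S(d)\}$, with $\beta\in\mathbb R^p$ and $\|\beta\|_1\le\log\lambda$. Suppose each coordinate of $S$ changes by at most one when one treatment changes. After rescaling, this covers autologistic and Curie–Weiss models with bounded parameters, including those at low temperature.

Following Yang and Barron (1999), let $Q$ be the uniform mixture of $P_\beta$ over a $1/n$-net of the parameter ball in the $\ell_1$ norm. Such a net exists with at most $(1+2n\log\lambda)^p$ points, and $Q\in\mathcal O_\lambda$. If $\|\beta-\beta'\|_1\le1/n$, then $\log(P_\beta/P_{\beta'})$ has oscillation at most one and is nonpositive somewhere. Hence
$$P\le e^RQ\ \text{ pointwise},\qquad R=1+p\log(1+2n\log\lambda).\tag{2}$$
Assumption 3 follows, without any need to estimate $\beta$ consistently. The same bound covers every mixture of the $P_\beta$, as arises from an unobserved common shock to adoption.

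### 3.3 Interval estimation

When $P\le e^RQ$ pointwise, we use the interval
$$\widehat\theta\pm\Big(x_\alpha+\lambda\sigma\sqrt{\tfrac{2}{\alpha n}}\Big),\qquad x_\alpha=2\sqrt{\frac{\lambda m\{R+\log(4/\alpha)\}}{n}}.\tag{3}$$
It is conservative and requires a bound on $\sigma$, but it involves no bandwidth or normal approximation.

## 4 Minimax Properties

### 4.1 Realized effects

**Theorem 1 (Overlap suffices).** *Under Assumptions 1–3, the following hold on every network.*

1. *If $P=Q$, then $E(\widehat\theta-\theta)=0$ and*
$$E(\widehat\theta-\theta)^2\le\frac{\lambda(m+\sigma^2)}{n}.$$
2. *In general,*
$$E(\widetilde\theta-\theta)^2\le\frac{40\lambda m(R+\log3)+2\lambda^2\sigma^2}{n}.$$
3. *If $P\le e^RQ$ pointwise and $x_\alpha\le1$, the interval (3) contains $\theta$ with probability at least $1-\alpha$.*

For fixed $\lambda$ and $\sigma$, both realized effects are thus consistently estimable if $L=o(n)$ and the law is known. In the model of Section 3.2, $Lp\log n=o(n)$ suffices. No bound is needed on the number of neighborhoods to which a unit belongs.

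In the lower bounds below, $\check\theta$ and $\check\tau$ range over all estimators, and $\sup_f$ is over nonrandom trends in $[-1,1]$ with $Y_{1j}=0$.

**Theorem 2 (Optimality).** *Let $\lambda\ge2$ and $R\ge0$, and let the network consist of disjoint cliques of size $L+1$. There is $Q\in\mathcal O_\lambda$ such that, for both $\theta=\theta_{\rm dir}$ and $\theta=\theta_{\rm ind}$,*
$$\inf_{\check\theta}\ \sup_{P\in\mathcal O_\lambda:\ {\rm KL}(P\|Q)\le R}\ \sup_f E(\check\theta-\theta)^2\ \ge\ c_0\min\Big\{1,\frac{\lambda(L+1)(1+R)}{n}\Big\},$$
*where $c_0>0$ is an absolute constant.*

For $\sigma=0$, Theorems 1 and 2 match up to an absolute constant in all four parameters. One might attribute the factor $L$ to the large cliques. The next theorem shows that dependence between treatments can produce almost the same loss without them.

**Theorem 3 (The cost of dependence).** *Fix $\varepsilon\in(0,1)$ and $\lambda>1$. There are constants $\omega=\omega(\varepsilon)$ and $c_1=c_1(\lambda)>0$ such that, for every odd $L$ and every multiple $n$ of $L+1$, some symmetric network with $|N_i|\le L$ and no clique larger than $\omega$ has both of the following properties.*

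1. *Under independent fair coins, $\sup_fE(\widehat\theta_{\rm dir}-\theta_{\rm dir})^2\le\omega/n$.*
2. *Under some known $P\in\mathcal O_\lambda$ with all $\pi_i=1/2$,*
$$\inf_{\check\theta}\sup_fE(\check\theta-\theta_{\rm dir})^2\ge c_1L^{1-\varepsilon}/n.$$

Taking $L=n-1$ raises the risk from order $1/n$ to at least order $n^{-\varepsilon}$. The design is a soft form of rerandomization (Morgan and Rubin, 2012): within a block of units, it discounts each assignment exponentially in the covariate imbalance $\|\sum_i(d_i-\frac12)a_i\|$. Sävje et al. (2021) observed that exact balance can mask a direct effect under complete interference. Here the cliques are bounded, and every conditional treatment probability can be arbitrarily close to $1/2$.

### 4.2 Population effects

**Theorem 4 (Sharp threshold for ADTT and AITT).** *Fix $\lambda>1$, $\sigma\ge0$ and $\varepsilon\in(0,1)$, and put*
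$$\kappa=\frac{\lambda-1}{\lambda+1}\log\lambda.$$
*Let $\tau$ be $\tau_{\rm dir}$ or $\tau_{\rm ind}$, suppose $P\in\mathcal O_\lambda$ is known, and let $n\to\infty$.*

1. *Suppose $\kappa(L+1)\le(1-\varepsilon)\log n$ and each unit belongs to at most $n^{o(1)}$ of the sets $N_j^+$. Then an estimator has mean squared error $O(n^{-c_2})$, with $c_2=c_2(\lambda,\varepsilon)>0$, uniformly over $P$ and over outcomes satisfying Assumptions 1 and 2.*
2. *Suppose $\kappa(L+1)\ge(1+\varepsilon)\log n$ and the network consists of disjoint cliques of size $L+1$. Then, for some sequence of laws $P\in\mathcal O_\lambda$,*
$$\liminf_{n\to\infty}\ \inf_{\check\tau}\sup_fE(\check\tau-\tau)^2>0.$$

The contrast with Theorem 1 is not due to the normalization by $\pi_i$. Applying that theorem to the coefficients $c_{ij}/\{(1+\lambda)\pi_i\}$ shows that $n^{-1}\sum_{i,j}c_{ij}\delta_{ij}(D)/\pi_i$ can be estimated with risk $O(L/n)$. The expectation of this variable is exactly $\tau$. The curse of dimensionality therefore comes from averaging over assignments unlike the one observed.

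## 5 Examples

Write $s_i=2D_i-1$ and $\chi_C=\prod_{i\in C}s_i$ for a set of units $C$. In both examples $P\in\mathcal O_3$ and every direct effect is zero. Theorem 1 bounds the risk of (1) by $3(L+1)/n$.

**Conditioning on neighbors only.** Take $M$ disjoint cliques $C$ of fixed size $L+1$. Draw a fair sign $U$, and then draw $D$ with probabilities $2^{-n}\prod_C(1+U\chi_C/2)$. Each $D_C$ is marginally uniform, so all marginal and neighborhood propensity scores equal $1/2$. Let $\Delta y_i=\chi_{C\setminus\{i\}}$ for $i\in C$. With the true scores, the inverse probability weighted ADTT estimator of Sato and Sugasawa equals $2M^{-1}\sum_C\chi_C$. This converges to $U=\pm1$, so their estimator does need a restriction on dependence.

**Conditioning on everyone.** Draw $D$ with probabilities $2^{-n}(1+\frac12\prod_is_i)$, and let $\Delta y_i\equiv1$. Replace $q_i^\rho$ in (1) by $P(D_i=1\mid D_{-i})$. With $\bar D$ the treated share, the direct-effect estimator equals $\bar D-(1-\bar D)/3$ or $\bar D-3(1-\bar D)$, according to the sign of $\prod_is_i$. It therefore concentrates near $1/3$ and $-1$.

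## 6 Concluding Remarks

Overlap can replace the Markov and mixing conditions on treatments in network DID. Realized direct and outward effects tolerate neighborhoods of size $o(n)$, while their population versions tolerate only logarithmic size in the worst case.

The method needs a working model for the joint assignment, and Theorem 2 shows that the cost of error in this model cannot be avoided. Computing its conditional probabilities may be expensive, and we make no claim about running time or limiting distributions. It also remains open which graph parameter determines the worst-case risk on a given network. For the direct effect, Theorem 1 gives an upper bound through the chromatic number, and Theorem 3 rules out the clique number.

---

# Supplementary Material

Throughout, $\ell=L+1$, $|D_C|=\sum_{i\in C}D_i$, and ${\rm TV}$ denotes total variation distance. Symbols introduced within a proof are local to it. The proofs of Theorems 2 and 3 use the fact that the minimax risk is at least the expected posterior variance of the target under any prior.

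## S1 Proof of Lemma 1

Assumption 1 gives $f_j(d)=E[\Delta y_j(d)\mid D_{N_j^+}=d_{N_j^+}]$, which proves the first two claims. The identity is trivial if $d_i=0$ or $i\notin N_j^+$. Otherwise, Assumptions 1 and 2 give
$$E[\Delta y_j(d^{i,0})\mid D=d]=E[\Delta y_j(d^{i,0})\mid D=d^{i,0}]=f_j(d^{i,0}).$$
Subtracting this from $f_j(d)$ cancels $Y_{1j}$ and leaves $\delta_{ij}(d)$. ∎

## S2 Proof of Theorem 1

**Step 1: Decomposition.** If $D_i=1$, then $W_{ij}=1$. If $D_i=0$, then $D=D^{i,0}$. In either case, Lemma 1 gives
$$W_{ij}f_j(D)-\delta_{ij}(D)=W_{ij}f_j(D^{i,0}).\tag{S1}$$
Hence $\widehat\theta-\theta=Z/n+\xi$, where
$$Z=\sum_{i,j}c_{ij}W_{ij}f_j(D^{i,0}),\qquad \xi=\frac1n\sum_jV_j\{\Delta Y_j-f_j(D)\},\qquad V_j=\sum_ic_{ij}W_{ij}.$$

Under $Q$, given the treatments preceding $i$, the weight $W_i^\rho$ has mean zero and second moment $q_i^\rho/(1-q_i^\rho)\le\lambda$. Also $|W_i^\rho|\le\lambda$. The column-sum condition and Jensen's inequality give $|V_j|\le\lambda$ and $E_QV_j^2\le\lambda$. By Assumption 1,
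$$E[\xi\mid D]=0,\qquad E[\xi^2\mid D]\le\frac{\sigma^2}{n^2}\sum_jV_j^2\le\frac{\lambda^2\sigma^2}{n}.\tag{S2}$$

**Step 2: An average of martingales.** We have $Z=E_\rho M^\rho$, where
$$M^\rho=\sum_iW_i^\rho H_i^\rho,\qquad H_i^\rho=\sum_j\frac{c_{ij}J^\rho_{ij}}{p_{ij}}f_j(D^{i,0}).$$
If $J^\rho_{ij}=1$, then $f_j(D^{i,0})$ depends only on treatments preceding $i$. So, for fixed $\rho$, the terms $X_i=W_i^\rho H_i^\rho$ are martingale differences under $Q$ in the order $\rho$.

Put
$$A_i^\rho=\sum_j\frac{c_{ij}J^\rho_{ij}}{p_{ij}},\qquad a_\rho=\frac1n\sum_iA_i^\rho,\qquad b=\lambda m.$$
These quantities do not depend on $D$. The row-sum condition gives $|H_i^\rho|\le A_i^\rho\le m$ and $E_\rho a_\rho\le1$. Therefore
$$|X_i|\le b,\qquad E_Q[X_i^2\mid D_k,\ k\text{ before }i]\le\lambda(A_i^\rho)^2\le bA_i^\rho.\tag{S3}$$
It follows that $E_QZ=0$ and
$$E_QZ^2\le E_\rho E_Q(M^\rho)^2\le bn.$$
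Since $Z$ is a function of $D$, it is uncorrelated with $\xi$. When $P=Q$, (S2) and $E_QV_j^2\le\lambda$ give $E\xi^2\le\lambda\sigma^2/n$. This proves part 1.

**Step 3: Concentration under $Q$.** Using (S3) and $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives
$$\log E_Qe^{tM^\rho}\le t^2bn\,a_\rho\qquad(|t|\le1/b).$$
Let $w_\rho=(1+a_\rho)/2$. Then $w_\rho\ge1/2$, $E_\rho w_\rho\le1$ and $a_\rho\le w_\rho^2$. The map $X\mapsto\log E_Qe^X$ is convex and vanishes at zero. Hence, for $|t|\le1/(2b)$,
$$\log E_Qe^{tZ}\le E_\rho\big[w_\rho\log E_Qe^{tM^\rho/w_\rho}\big]\le t^2bn\,E_\rho[a_\rho/w_\rho]\le t^2bn.$$
Markov's inequality yields
$$Q(|Z|\ge nx)\le2\exp(-tnx+t^2bn)\qquad(0\le t\le1/(2b)).\tag{S4}$$

**Step 4: Passing to $P$.** Let $T=\min(|Z|/n,4)$. For $0\le x\le4$, take $t=x/(8b)$ in (S4). This gives
$$Q(T\ge x)\le2e^{-nx^2/(10b)},$$
which holds trivially for $x>4$ as well. Consequently,
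$$E_Qe^{nT^2/(20b)}\le1+\int_1^\infty2s^{-2}\,ds=3.$$
The Donsker–Varadhan inequality $E_PF\le{\rm KL}(P\|Q)+\log E_Qe^F$ now gives $E_PT^2\le20b(R+\log3)/n$. Since $|\widetilde\theta-\theta|\le T+|\xi|$, part 2 follows from (S2).

For part 3, take $x=x_\alpha\le1$ and $t=x_\alpha/(2b)$ in (S4). Then
$$P(|Z|\ge nx_\alpha)\le2e^{R-nx_\alpha^2/(4b)}=\alpha/2.$$
By (S2) and Chebyshev's inequality, $|\xi|$ exceeds $\lambda\sigma\sqrt{2/(\alpha n)}$ with probability at most $\alpha/2$. ∎

## S3 Proof of Theorem 2

Let $M=n/\ell$ and $p=3/\{2(1+\lambda)\}\le1/2$. For each clique $C$, let $X_C$ indicate that $|D_C|$ is odd.

Consider laws under which the cliques are independent, $X_C$ is Bernoulli$(p_C)$, and $D_C$ is uniform given $X_C$. Changing one treatment in $C$ multiplies the probability by $p_C/(1-p_C)$ or its inverse. Since $\lambda\ge2$, such a law belongs to $\mathcal O_\lambda$ whenever
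$$p_C\in[2p/3,\,4p/3]=\Big[\frac1{1+\lambda},\frac2{1+\lambda}\Big]\quad\text{for all }C.$$
Let $Q$ be the law with all $p_C=p$.

For signs $u_C$, set $\Delta y_j(d)=u_CX_C(d)$ for $j\in C$. Then $\delta_{ij}=D_iu_C(2X_C-1)$ for $i,j\in C$, so
$$\theta_{\rm dir}=\theta_{\rm ind}=\frac1n\sum_C|D_C|\,u_C(2X_C-1).$$
The data consist of $D$ and the signs $u_C$ of the odd cliques.

Draw a fair sign $h$. Given $h$, draw the $u_C$ independently with mean $h\gamma$, where $0\le\gamma\le1/3$. Put
$$K=\frac1n\sum_{C:X_C=0}|D_C|\in[0,1].$$
In both cases below, each clique is even with probability at least $1/2$. Since $\ell\ge2$, we have $E[|D_C|\mid X_C]=\ell/2$, and so $EK^2\ge(EK)^2\ge1/16$.

In both cases we will also have $E[u_C\mid X_C=0,h]=h\gamma'$ for a constant $\gamma'\ge\gamma$. Thus $E[\theta\mid\text{data},h]$ equals a function of the data minus $h\gamma'K$. By the law of total variance,
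$$E\,{\rm Var}(\theta\mid\text{data})\ge\gamma^2E\big[K^2\,{\rm Var}(h\mid\text{data})\big].\tag{S5}$$

**Case 1: $P=Q$.** Here $D$ is independent of $h$ and the signs, and $\gamma'=\gamma$. Given $D$, we observe $J=\sum_CX_C$ independent signs with mean $h\gamma$. The divergence between the two laws of one sign is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

Let $g_+$ and $g_-$ be the two laws of all $J$ signs. By Pinsker's inequality,
$$E[{\rm Var}(h\mid\text{data})\mid D]=\sum\frac{2g_+g_-}{g_++g_-}\ge1-{\rm TV}(g_+,g_-)\ge1-\gamma\sqrt{3J/2}.$$
Since $K\le1$ and $EJ=Mp$, the right side of (S5) is at least $\gamma^2(1/16-\gamma\sqrt{3Mp/2})$. Choosing $\gamma^2=\min\{1/9,\,1/(1536Mp)\}$ gives risk at least $\gamma^2/32$.

**Case 2: $p_C=p(1-h\gamma u_C)$.** These laws lie in $\mathcal O_\lambda$. Bounding each Bernoulli divergence by its chi-squared divergence gives
$${\rm KL}(P\|Q)\le\frac{Mp\gamma^2}{1-p}\le2Mp\gamma^2.$$
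We may therefore take $\gamma^2=\min\{1/9,\,R/(2Mp)\}$. For either sign $u$,
$$\Pr(X_C=1,\ u_C=u\mid h)=\frac{1+h\gamma u}{2}\,p(1-h\gamma u)=\frac{p(1-\gamma^2)}2.$$
Hence the data are independent of $h$, and $\gamma'=\gamma/\{1-p(1-\gamma^2)\}\ge\gamma$. By (S5), the risk is at least $\gamma^2/16$.

Finally, $1/(Mp)=2(1+\lambda)\ell/(3n)$. The larger of the two bounds gives the theorem. ∎

## S4 Proof of Theorem 3

**The network.** Alon and Szegedy (1999) prove the following. There is an absolute $\delta>0$ such that, for all positive integers $k$ and $r$, the space $\mathbb R^r$ contains at least $r^{\delta\log_2(k+2)/\log_2\log_2(k+2)}$ nonzero vectors, any $k+1$ of which include an orthogonal pair.

Choose $k$ so that this exponent is at least $2/\varepsilon$, and let $r=\lceil\ell^{\varepsilon/2}\rceil$. Take $\ell/2$ of these vectors, normalize them, and list each twice to obtain $a_1,\dots,a_\ell$. Join distinct units $i$ and $j$ when $\langle a_i,a_j\rangle\ne0$. This block has no clique larger than $\omega=2k$. The network consists of $M=n/\ell$ disjoint copies of the block.

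**Part 1.** Under fair coins, $W_{ii}=s_i=2D_i-1$. By (S1),
$$n(\widehat\theta_{\rm dir}-\theta_{\rm dir})=\sum_iF_i,\qquad F_i=s_if_i(D^{i,0}).$$
Expand $F_i$ in the orthonormal basis $\{\chi_S\}$. Its coefficient $\widehat F_i(S)$ vanishes unless $i\in S\subseteq N_i^+$. For fixed $S$, the units with this property form a clique. The Cauchy–Schwarz inequality and Parseval's identity give
$$E\Big(\sum_iF_i\Big)^2=\sum_S\Big(\sum_i\widehat F_i(S)\Big)^2\le\omega\sum_iEF_i^2\le\omega n.$$

**Part 2: The design.** Work first in one block. Put $\beta=\min(1,\log\lambda)$ and
$$X(d)=\sum_{i=1}^\ell(d_i-\tfrac12)a_i,\qquad P(d)\propto e^{-\beta\|X(d)\|}.$$
The triangle inequality gives $P\in\mathcal O_\lambda$. Invariance under $d\mapsto\mathbf 1-d$ gives $\pi_i=1/2$. We claim that
$$E_P\|X(D)\|\le r/\beta.\tag{S6}$$

For $v>0$, the characteristic function of the multivariate Cauchy law gives
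$$e^{-v\|x\|}=C_r\int_{\mathbb R^r}\cos\langle w,x\rangle\,\frac{v}{(v^2+\|w\|^2)^{(r+1)/2}}\,dw$$
with $C_r>0$. Setting $\mathcal Z(v)=2^{-\ell}\sum_de^{-v\|X(d)\|}$, we obtain
$$v^r\mathcal Z(v)=C_r\int_{\mathbb R^r}\Big\{\prod_{i=1}^\ell\cos\frac{\langle w,a_i\rangle}{2}\Big\}\Big(1+\frac{\|w\|^2}{v^2}\Big)^{-(r+1)/2}dw.$$
The product is nonnegative because each vector occurs twice. Hence $v^r\mathcal Z(v)$ is nondecreasing. Its logarithmic derivative at $\beta$ is $r/\beta-E_P\|X(D)\|$, which proves (S6).

**Part 2: The prior.** Let $t=\beta/(16r)\le1$. Draw $h$ uniformly from $\{0,1\}$ and $\zeta\sim N(0,I_r)$, independently of each other and of $D$. Set
$$\Delta y_i(d)=\sin\langle a_i,\ \zeta+htX(d)\rangle.$$
By orthogonality, this trend depends only on $d_{N_i^+}$.

Reveal $V=\zeta+htX(D)$ to the analyst. It determines the observed outcomes, so revealing it cannot increase the Bayes risk. The realized direct effect in the block is $hG$, where
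$$G=\frac1\ell\sum_iD_i\big\{\sin\langle a_i,V\rangle-\sin(\langle a_i,V\rangle-t)\big\},\qquad|G|\le t.$$

Let $g_h$ be the density of $(D,V)$ given $h$. Under $g_0$, $V$ is standard normal and independent of $D$. Therefore
$$E_0G=\tfrac12e^{-1/2}\sin t\ge t/4,\qquad E_0G^2\ge t^2/16.$$
Pinsker's inequality, applied given $D$, and (S6) yield
$${\rm TV}(g_0,g_1)\le\tfrac t2E_P\|X(D)\|\le1/32.$$
The expected posterior variance of $hG$ is thus
$$\int G^2\frac{g_0g_1}{2(g_0+g_1)}\ \ge\ \frac14\int G^2\min(g_0,g_1)\ \ge\ \frac14\Big(\frac{t^2}{16}-\frac{t^2}{32}\Big)=\frac{t^2}{128}.$$

Use independent copies of the design and the prior in the $M$ blocks. The product design lies in $\mathcal O_\lambda$, and the posterior is a product over blocks. Since $\theta_{\rm dir}$ averages the block effects and $r^2\le4\ell^\varepsilon$, its Bayes risk is at least
$$\frac{t^2}{128M}=\frac{\beta^2\ell}{2^{15}r^2n}\ge\frac{\beta^2\ell^{1-\varepsilon}}{2^{17}n}.\qquad∎$$

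## S5 Proof of Theorem 4

Put $\eta=1/(1+\lambda)$, and let ${\rm kl}(x,y)$ be the divergence of Bernoulli$(x)$ from Bernoulli$(y)$. By joint convexity, its maximum on $[\eta,1-\eta]^2$ is attained at a corner. The maximum is therefore ${\rm kl}(1-\eta,\eta)=\kappa$.

**Part 1: The estimator.** Define
$$e_{ij}=P(D_i=1\mid D_{N_j^+\setminus\{i\}}),\qquad\psi_j=\sum_ic_{ij}\frac{D_i-e_{ij}}{\pi_i(1-e_{ij})}.$$
Then $\psi_j$ is a function of $D_{N_j^+}$, and $|\psi_j|\le B:=\lambda(1+\lambda)$. Identity (S1) also holds for the weight $(D_i-e_{ij})/(1-e_{ij})$, and its right side then has mean zero. This gives the identification formula of Sato and Sugasawa,
$$\tau=\frac1n\sum_jE[\psi_jf_j].$$

Let $\Gamma=n^{o(1)}$ bound the number of sets $N_j^+$ containing any one unit. Greedy coloring splits the units into at most $\ell\Gamma$ classes, within each of which the sets $N_j^+$ are disjoint. Let $\mathcal F_j$ be generated by the vectors $D_{N_k^+}$ with $k<j$ in the class of $j$.

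Let $\mu_j$ be the marginal law of $D_{N_j^+}$, and let $\nu_j$ be its law given $\mathcal F_j$. Both lie in $\mathcal O_\lambda$, the latter by disjointness. With $\Lambda_j=\mu_j/\nu_j$ and $T=n^{1-\varepsilon/2}$, set
$$\widehat\tau=\frac1n\sum_jG_j\,\Delta Y_j,\qquad G_j=\big(\Lambda_j\mathbf 1\{\Lambda_j\le T\}\psi_j\big)(D_{N_j^+}).$$

**Part 1: The risk.** We bound the truncated mass by the composition argument from differential privacy (Dwork, Rothblum and Vadhan, 2010). The constant $\kappa$ appears in that setting in Kairouz, Oh and Viswanath (2015).

Fix $\nu_j$. By the chain rule, $\log\Lambda_j$ is a sum of at most $\ell$ log ratios of one-step conditional probabilities. Each term lies in $[-\log\lambda,\log\lambda]$ and has conditional mean at most $\kappa$ under $\mu_j$. Since $\log T\ge\kappa\ell+\frac\varepsilon2\log n$ and $\ell\le\kappa^{-1}\log n$, the Azuma–Hoeffding inequality gives
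$$\mu_j(\Lambda_j>T)\le\exp\Big\{-\frac{\varepsilon^2\log^2n}{8\ell\log^2\lambda}\Big\}\le n^{-c'},\qquad c'=\frac{\kappa\varepsilon^2}{8\log^2\lambda}.$$
Consequently,
$$\big|E[G_jf_j\mid\mathcal F_j]-E[\psi_jf_j]\big|\le Bn^{-c'},\qquad E[G_j^2\mid\mathcal F_j]\le B^2T.$$

Within a class of size $n_0$, the variables $G_jf_j-E[G_jf_j\mid\mathcal F_j]$ are martingale differences. Their sum has $L^2$ norm at most $B\sqrt{Tn_0}$. Sum over classes using the triangle and Cauchy–Schwarz inequalities, and bound the outcome noise as in (S2). This gives
$$\{E(\widehat\tau-\tau)^2\}^{1/2}\le B\sqrt{\ell\Gamma T/n}+Bn^{-c'}+\sigma B\sqrt{T/n}\le n^{-\varepsilon/4+o(1)}+Bn^{-c'},$$
which proves part 1.

**Part 2.** Choose constants $1/2<a<p<1-\eta$ with ${\rm kl}(a,\eta)>\kappa/(1+\varepsilon)$. Then choose $\gamma\in(0,1)$ with
$$\frac p{1-p}\cdot\frac{1+\gamma}{1-\gamma}\le\lambda.$$
Let $P_0$ assign independent Bernoulli$(\eta)$ treatments. Under $P_1$, let the cliques be independent, each with density proportional to $1+\gamma\chi_C$ relative to independent Bernoulli$(p)$ treatments. Both laws lie in $\mathcal O_\lambda$, and so does $P=(P_0+P_1)/2$.

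Compare the zero trends, for which $\tau=0$, with
$$\Delta y_j(d)=\chi_C(d)\,\mathbf 1\{|d_C|\ge a\ell\},\qquad j\in C.$$
The two specifications give identical data on the event $\mathcal E$ that $|D_C|<a\ell$ for every $C$. The Chernoff bound and $\kappa\ell\ge(1+\varepsilon)\log n$ give
$$P_0(\mathcal E^c)\le n\,e^{-\ell\,{\rm kl}(a,\eta)}\to0.$$
Hence $P(\mathcal E)\ge1/2-o(1)$.

It remains to evaluate $\tau$ for the second specification. For $i,j\in C$, we have $|\delta_{ij}|\le2$, with $\delta_{ij}=0$ on $\mathcal E$ and $\delta_{ij}=2D_i\chi_C$ when $|D_C|\ge a\ell+1$. The last event has $P_1$-probability tending to one, because $\ell\to\infty$, $p>a$, and the density within a clique is bounded. Moreover,
$$E_{P_1}[D_i\chi_C]=\frac{p(2p-1)^{\ell-1}+\gamma p}{1+\gamma(2p-1)^\ell}\to\gamma p.$$
Thus $E_P\delta_{ij}\to\gamma p$. Since $\pi_i\le1$, the common value $\tau^*$ of $\tau_{\rm dir}$ and $\tau_{\rm ind}$ satisfies $\tau^*\ge\gamma p-o(1)$.

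On $\mathcal E$, the average of any estimator's squared errors under the two specifications is at least $(\tau^*)^2/4$. The minimax risk is therefore at least $\gamma^2p^2/8-o(1)$. ∎
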